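# One Mode per Model: EP-GIG Priors and the Local Optima of Bayesian Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether a posterior mode under an exponential power-generalized inverse Gaussian (EP-GIG) prior is determined by the variables that it selects. For linear regression and priors of order $0<q\le 1$, we show that it is, with no assumption on the design or the response. The result covers grouped priors, up to a lasso-type ambiguity when $q=1$. It persists when the noise variance is estimated in the Laplace scale mixture hierarchy. For independent priors and known variance, we show that the largest possible number of modes is exactly $\sum_{k\le d}\binom pk$, where $p$ is the number of variables and $d$ is the rank of the design. Moreover, the mode on a given support solves a convex program that requires no knowledge of its signs, and a constrained re-weighted $\ell_2$ method converges to it from every starting point. In contrast, for the minimax concave penalty it is NP-hard to decide whether a given support carries a mode.

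**Keywords:** sparsity priors, posterior modes, nonconvex penalization, Stieltjes functions, iteratively re-weighted minimization methods.

## 1. Introduction

This paper is about the local solutions of sparse regression problems. Given an $n\times p$ input matrix $X$ and an output vector $y$, we consider

$$
\min_{b}\ \Big\{\tfrac12\|y-Xb\|^2+R(b)\Big\},
$$

where $R$ is the negative logarithm of a sparsity-inducing prior. The local minimizers are the posterior modes. The support of a mode, that is, the set of its nonzero coordinates, is the model that it selects.

Zhang, Wang, Liu and Jordan (2012) constructed a large family of such priors by mixing an exponential power (EP) distribution of order $q$ with a generalized inverse Gaussian (GIG) distribution. The family contains the generalized double Pareto prior (Armagan et al., 2013), which induces the log-penalty of Candès et al. (2008). They derived EM algorithms for independent and grouped priors. They also proved that the derivative of the penalty with respect to $|b|^q$ is completely monotone, and used the signs of the first two derivatives to conclude that the penalty is nonconvex for $q\le1$.

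Different runs of EM can therefore select different models. Suppose, however, that two runs end at modes with the same support. Must they return the same coefficients? The objective restricted to a model is still nonconvex, and it typically has many critical points (Yukawa and Amari, 2013).

Much of the theory of nonconvex penalization controls local solutions through conditions on the design, such as sparse eigenvalue conditions or restricted strong convexity (Zhang and Zhang, 2012; Loh and Wainwright, 2015). Less is known for arbitrary designs. For the $\ell_0$ penalty, Nikolova (2013) showed that the strict local minimizers are the least squares fits on linearly independent sets of columns. There the problem on each support is quadratic. For the Bayesian lasso with unknown variance, Park and Casella (2008) obtained unimodality through a change of variables that makes the whole problem convex.

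The closest earlier work concerns the bridge penalty, for which global minimization is NP-hard (Chen et al., 2014). Chen, Xu and Ye (2010) used second-order conditions to bound the entries and supports of local minimizers, and showed that there are finitely many of them. We also credit to that work the observation that the bridge objective is convex between two local minimizers *with the same signs*. This gives at most one mode per sign pattern, and hence at most $3^p$ modes. We know of no earlier result that compares modes with different signs, or that treats grouped nonconvex penalties or an unknown variance in this generality.

In this paper we show that the support alone determines the mode. Our main results are the following.

1. Theorem 2 is an inequality between the gradients and Hessians of a grouped EP-GIG penalty at any two points with the same support. The points may lie in different orthants.
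2. Theorem 3 deduces that each support carries essentially one mode at most, for known or unknown variance. Theorem 4 gives the resulting bound on the number of modes and shows that it is attained. For the bridge penalty, it replaces $3^p$ by the exact value $2^p$.
3. Theorems 5 and 6 show that, for independent priors and known variance, the mode of a model solves a single convex program and is the limit of a constrained re-weighted $\ell_2$ method.
4. Theorem 7 identifies, up to strictness, the separable concave penalties for which the support determines the mode. Theorem 8 shows that the corresponding problem for the minimax concave penalty is NP-hard.

Section 2 fixes the setting. Section 3 presents the uniqueness and counting results, and Section 4 turns to computation. Section 5 examines other penalties and the logistic likelihood, and Section 6 concludes. All proofs are in Appendix A, and three examples are in Appendix B.

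## 2. Preliminaries

We assume $0<q\le1$ throughout.

### 2.1 EP-GIG Priors and Their Penalties

Let $I_1,\dots,I_g$ be a partition of $\{1,\dots,p\}$. We write $p_l=|I_l|$ and let $b_l$ be the subvector indexed by $I_l$. The *independent* case is the one in which all groups are singletons.

The distribution $\mathsf{EP}(0,\eta,q)$ has density proportional to $\eta^{-1/q}\exp(-|b|^q/(2\eta))$. The distribution $\mathsf{GIG}(\gamma,\beta,\alpha)$ has density proportional to $\eta^{\gamma-1}\exp(-(\alpha\eta+\beta/\eta)/2)$. Suppose that the coordinates in group $l$ share a scale $\eta_l\sim\mathsf{GIG}(\gamma_l,\beta,\alpha)$, and put $\nu_l=\gamma_l-p_l/q$. Then $b_l$ has density proportional to $\exp\{-P_l(\|b_l\|_q^q)\}$, where

$$
P_l(z)=\mathrm{const}-\log\int_0^\infty\eta^{\nu_l-1}\exp\Big(-\frac{\alpha\eta}{2}-\frac{\beta+z}{2\eta}\Big)\,d\eta .
\tag{1}
$$

We allow every case in which the density is bounded. These are $\alpha,\beta>0$; the generalized $t$ case $\alpha=0$, $\beta>0$, $\gamma_l<0$; and the EP-gamma case $\beta=0$, $\alpha>0$, $\nu_l>0$. We choose the constant so that $P_l(0)=0$.

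We call a continuous function $P$ on $[0,\infty)$ *admissible* if $P(0)=0$ and

$$
P'(z)=\int_{(0,\infty)}\frac{\mu(ds)}{s+z},\qquad z>0,
\tag{2}
$$

for a nonzero positive measure $\mu$. Thus $P'$ is a Stieltjes function and $P$ is a Thorin–Bernstein function (Schilling et al., 2012). It follows from (2) that $P'>0$, $P''<0$ and $P'(\infty)=0$. Also $zP'(z)$ is increasing, so $P(\infty)=\infty$.

**Proposition 1.** *Each function $P_l$ in (1) is admissible.*

This is a restatement of a Bessel function identity of Grosswald (1976) and Ismail (1977), and it is the only property of the GIG distribution that we use. From now on,

$$
R(b)=\sum_{l=1}^gP_l(\|b_l\|_q^q),\qquad P_1,\dots,P_g\ \text{admissible}.
\tag{3}
$$

The function $z^a$ is admissible for $0<a<1$. Hence (3) also covers every bridge penalty and the group bridge of Huang et al. (2009).

### 2.2 Modes and Stable Points

In the hierarchy of Zhang et al. (2012), $y\sim N(Xb,\sigma I_n)$ and $b_j\sim\mathsf{EP}(0,\sigma\eta_l,q)$ for $j\in I_l$. Note that $\sigma$ denotes the variance. If $P$ is admissible, so is $z\mapsto\sigma P(z/\sigma)$. For known $\sigma$, the posterior modes are therefore the local minimizers of a function of the form

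$$
F(b)=\tfrac12\|y-Xb\|^2+R(b).
$$

For unknown $\sigma$ we consider

$$
\Phi(b,\sigma)=m\log\sigma+\frac{\|y-Xb\|^2}{2\sigma}+R(b/\sigma),\qquad m>0.
$$

When $q=1$ and $m=n/2+p$, this is the negative log posterior of their hierarchy, with its flat prior on $\sigma$. All the re-weighted $\ell_1$ EP-GIG methods in their experiments are of this type. When $q<1$, it corresponds to using the scale $\sigma^q\eta_l$ in place of their $\sigma\eta_l$.

A *mode* is a local minimizer of $F$ or of $\Phi$. At a point with support $S$, derivatives with respect to $b$ are always taken in the coordinates $b_S$. We call the point *stable* if the gradient of the objective vanishes and its Hessian is positive semidefinite. For $\Phi$, these derivatives include the variable $\sigma$. Every mode is stable.

## 3. The Modes of EP-GIG Posteriors

### 3.1 A Two-Point Inequality

Let $\theta^0,\theta^1\in\mathbb R^p$ have the same support. Put $\delta=\theta^1-\theta^0$ and

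$$
M=\delta^T\big(\nabla R(\theta^0)-\nabla R(\theta^1)\big),\qquad C_i=-\delta^T\nabla^2R(\theta^i)\,\delta\quad(i=0,1).
\tag{4}
$$

Since $R$ is concave on each orthant, $C_0,C_1\ge0$.

**Theorem 2.** *We have $M\le\sqrt{C_0C_1}$. Equivalently,*

$$
2M\le\tau^{-1}C_0+\tau C_1\qquad\text{for all }\tau>0.
\tag{5}
$$

*Suppose that equality holds in (5) for some $\tau$.*

1. *If $q<1$, then $\theta^0=\theta^1$.*
2. *If $q=1$, then $\theta^0$ and $\theta^1$ have the same signs. Moreover, each group with $\|\theta^0_l\|_1\ne\|\theta^1_l\|_1$ has $P_l(z)=\lambda\log(1+z/s)$ for some $\lambda,s>0$ satisfying $s+\|\theta_l^1\|_1=\tau(s+\|\theta_l^0\|_1)$.*

For one positive coordinate and $q=1$, this is the classical $2\times2$ determinant inequality of Löwner (1934) for $-P'$. The theorem extends it to $\ell_q$ norms of groups and across sign changes, where $R$ is neither smooth nor concave along the segment.

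### 3.2 Uniqueness on a Support

**Theorem 3.** *Let $X$ and $y$ be arbitrary. Consider two stable points of $F$, or two stable points of $\Phi$, with the same support $S$.*

1. *If $q<1$, or if the prior is independent, then the two points coincide.*
2. *In all cases they have the same signs, the same group norms $\|b_l\|_q$, the same fit $Xb$ and, for $\Phi$, the same $\sigma$. In particular, they coincide when $X_S$ has full column rank.*

The ambiguity in the second part is the one familiar from the lasso (Tibshirani, 2013), and it cannot be removed. When $q=1$, weight can be moved freely between two identical columns in the same group.

Theorem 3 answers the question of Section 1. If an algorithm returns a mode, then its initialization affects the fit and the variance estimate only through the selected variables. Likewise, re-weighted $\ell_1$, re-weighted $\ell_2$ and coordinate descent methods give the same fit whenever they reach modes of the same objective with the same support.

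### 3.3 The Number of Modes

**Theorem 4.** *Let $X$ have rank $d$, and put $N(p,d)=\sum_{k=0}^d\binom pk$.*

1. *Each of $F$ and $\Phi$ has at most $N(p,d)$ strict modes.*
2. *Suppose that $q<1$ or that the prior is independent. Then every mode is strict. Moreover, for every such $R$ and every $1\le d\le p$, there are data $(X,y)$ with $\operatorname{rank}X=d$ for which $F$ has exactly $N(p,d)$ modes.*

Thus the worst case does not depend on $\alpha$, $\beta$, $\gamma$ or $q$. It equals the largest number of strict local minimizers under the $\ell_0$ penalty.

## 4. Computing the Mode of a Model

In this section the prior is independent and the variance is known. We write $R(b)=\sum_j\rho(|b_j|)$, where $\rho(\xi)=P(\xi^q)$ and $P$ is admissible.

Theorem 3 does not say which of the $2^{|S|}$ orthants contains the mode on $S$. Its signs can differ from those of least squares (Example 1 in Appendix B). We avoid a search over signs by working with the weights of a re-weighted $\ell_2$ method.

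### 4.1 A Convex Program

For $\xi>0$ define

$$
w(\xi)=\frac{\rho'(\xi)}{\xi},\qquad\kappa(\xi)=-\rho''(\xi),\qquad\psi(\xi)=\rho(\xi)-\tfrac12\xi\rho'(\xi).
$$

The usual half-quadratic bound (Geman and Reynolds, 1992) reads

$$
\rho(|t|)\le\psi(\xi)+\tfrac12w(\xi)t^2,\qquad\text{with equality when }\xi=|t|.
\tag{6}
$$

We parameterize these parabolas by their *intercepts* $u=\psi(\xi)$. The map $\psi$ is an increasing diffeomorphism of $(0,\infty)$.

Fix a nonempty $S$ with $A=X_S^TX_S\succ0$; no other nonempty support carries a stable point (Lemma 10). For $u\in(0,\infty)^S$ put $\xi_j=\psi^{-1}(u_j)$, $W(u)=\operatorname{diag}(w(\xi_j))$ and $D(u)=\operatorname{diag}(\kappa(\xi_j))$. Let

$$
H(b,u)=\tfrac12\|y-X_Sb\|^2+\tfrac12b^TW(u)b+\sum_{j\in S}u_j .
$$

Its minimizer in $b$ is the ridge estimate $b(u)=(A+W(u))^{-1}X_S^Ty$. Finally, define

$$
G_S(u)=H(b(u),u),\qquad\mathcal U_S=\{u\in(0,\infty)^S: D(u)\preceq A\}.
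$$

**Theorem 5.**

1. *The set $\mathcal U_S$ is nonempty and convex, and $G_S$ is convex on it.*
2. *The support $S$ carries a stable point if and only if $\nabla G_S(u^*)=0$ for some $u^*\in\mathcal U_S$. In that case $u^*$ is the unique minimizer of $G_S$ on $\mathcal U_S$, and the stable point is $b(u^*)$.*
3. *We have $\min_bF(b)=\min_S\inf_{\mathcal U_S}G_S$. Here $S$ runs over the linearly independent sets of columns, and the empty set contributes $\|y\|^2/2$.*

Global MAP estimation thus reduces to one convex program per model, just as best subset selection reduces to one least squares problem per model.

### 4.2 A Constrained Re-weighted $\ell_2$ Method

For $\epsilon>0$ let $\mathcal U_{S,\epsilon}=\{u\in\mathcal U_S:\xi_j\ge\epsilon\text{ for all }j\}$. Starting from any $b^{(0)}\in\mathbb R^S$, iterate

$$
u^{(t+1)}\in\operatorname*{argmin}_{u\in\mathcal U_{S,\epsilon}}H(b^{(t)},u),\qquad b^{(t+1)}=b(u^{(t+1)}).
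\tag{7}
$$

Both steps are convex problems. Without the constraint, the first step would give $\xi_j=|b^{(t)}_j|$, and (7) would be the ordinary re-weighted $\ell_2$ method.

**Theorem 6.** *The sequence $u^{(t)}$ is bounded, and each of its limit points minimizes $G_S$ on $\mathcal U_{S,\epsilon}$. If $S$ carries a stable point $b^*$ with $\min_{j\in S}|b_j^*|\ge\epsilon$, then $b^{(t)}\to b^*$ from every starting point.*

When $q<1$ we have $\kappa(0+)=\infty$. The inequalities $\kappa(|b^*_j|)\le A_{jj}$ then supply a valid $\epsilon$ in advance.

## 5. Other Penalties and Likelihoods

### 5.1 General Concave Penalties

Concavity of the penalty does not imply Theorem 3. For separable penalties and known variance, the deciding property is the convexity of $-\rho''$.

**Theorem 7.** *Let $\rho$ be nondecreasing and concave on $[0,\infty)$, and twice continuously differentiable on $(0,\infty)$. Consider the objective $\frac12\|y-Xb\|^2+\sum_j\rho(|b_j|)$.*

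1. *If $-\rho''$ is strictly convex, then for all $X$ and $y$ each support carries at most one stable point.*
2. *If $-\rho''$ is not convex, then for some nonsingular $2\times2$ matrix $X$ and some $y$ there are two strict modes in the open positive quadrant.*

So the complete monotonicity established by Zhang et al. (2012) suffices in this simplest case. It does not suffice for groups, as Example 2 shows. This is why Theorem 2 relies on the stronger property (2).

The SCAD penalty (Fan and Li, 2001) and the minimax concave penalty (MCP; Zhang, 2010) both allow several modes on one support (Example 3). For MCP we show that this has a computational consequence.

**Theorem 8.** *Let $\rho(\xi)=\int_0^\xi(1-t)_+\,dt$ be the MCP. Given a nonsingular rational matrix $X$ and a rational vector $y$, it is NP-hard to decide whether $\frac12\|y-Xb\|^2+\sum_j\rho(|b_j|)$ has a local minimizer with no zero coordinate.*

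### 5.2 Logistic Regression

Zhang et al. (2012) also apply their priors to classification. Our results do not extend to that likelihood.

**Proposition 9.** *Let $\rho(\xi)=P(\xi^q)$ with $P$ admissible, and let $k\ge1$. There is a logistic regression data set with $p=1$ for which the negative log-likelihood plus $\rho(|b|)$ has at least $k$ positive local minimizers.*

## 6. Conclusions

We have shown that in linear regression with an EP-GIG prior of order $q\le1$, a mode is essentially determined by its support. For independent priors and known variance, we have found the exact worst-case number of modes and a convex program for each of them. In that setting, the only nonconvex part of MAP estimation is the choice of the model.

Three questions remain open. For $q<1$ and unknown variance, our proof uses the scale $\sigma^q\eta$ and does not cover the scale $\sigma\eta$. We have no convex program for grouped priors or for unknown variance. Finally, for $q>1$ the modes need not be sparse, and we do not know whether the bound $2^p$ holds, for example, under Student $t$ priors.

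## Appendix A. Proofs

### A.1 Mathematical Preliminaries

**Lemma 10.** *At a strict mode of $F$ or $\Phi$ with support $S$, the matrix $X_S$ has full column rank. If $q<1$ or the prior is independent, the same holds at every stable point.*

*Proof.* Let $v\ne0$ be supported on $S$ with $Xv=0$. Along $b+tv$, with $\sigma$ fixed, only the penalty changes. It is concave for small $|t|$, so $t=0$ is not a strict local minimizer.

Writing $z_l=\|b_l\|_q^q$, we have

$$
v^T\nabla^2R(b)\,v=\sum_{l:\,I_l\cap S\ne\emptyset}\Big\{P_l''(z_l)\,(v^T\nabla z_l)^2-q(1-q)P_l'(z_l)\sum_{j\in I_l\cap S}|b_j|^{q-2}v_j^2\Big\}.
$$

This is negative if $q<1$ or if all groups are singletons, and the same is true at $b/\sigma$. The point is then not stable. ∎

**Lemma 11.** *Let $R_0:\mathbb R^k\to\mathbb R$ be twice continuously differentiable near two points $\theta^0,\theta^1$. Define $M,C_0,C_1$ by (4) with $R_0$ in place of $R$, and suppose that $2M>C_0+C_1\ge0$. Let $R(b',b'')=R_0(b')+R_0(b'')$. Then there are a nonsingular $2k\times2k$ matrix $X$ and a vector $y$ such that $b^0=(\theta^0,\theta^1)$ and $b^1=(\theta^1,\theta^0)$ are both strict local minimizers of $\frac12\|y-Xb\|^2+R(b)$.*

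*Proof.* Put $\Delta=b^1-b^0$ and $v=\nabla R(b^0)-\nabla R(b^1)$, so that $v^T\Delta=2M>0$. Let $\Pi$ be the orthogonal projection onto $\Delta^\perp$. For $L>0$ set

$$
A=\frac{vv^T}{2M}+L\Pi .
$$

Then $A\succ0$ and $A\Delta=v$. Hence $c=Ab^i+\nabla R(b^i)$ is the same for $i=0,1$. With $X=A^{1/2}$ and $y=A^{-1/2}c$, both points are critical.

At each point, the Hessian quadratic form takes the value $2M-C_0-C_1>0$ at $\Delta$, for every $L$. By a Schur complement, both Hessians are positive definite for large $L$. ∎

### A.2 The Proof of Proposition 1

Write $\nu=\nu_l$. If $\alpha=0$, then $\nu<0$ and $P_l'(z)=|\nu|/(\beta+z)$, which has the form (2).

If $\alpha>0$, differentiating (1) gives

$$
P_l'(z)=\frac\alpha2\,Q_\nu(\alpha(\beta+z)),\qquad Q_\nu(x)=\frac{K_{\nu-1}(\sqrt x)}{\sqrt x\,K_\nu(\sqrt x)},
$$

as in Zhang et al. (2012). For $\nu\ge0$ and $x>0$, the identity of Grosswald (1976) and Ismail (1977) states that

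$$
Q_\nu(x)=\int_0^\infty\frac{f_\nu(t)}{x+t}\,dt,\qquad f_\nu(t)=\frac{2}{\pi^2t\,\{J_\nu^2(\sqrt t)+Y_\nu^2(\sqrt t)\}}>0 .
$$

For $\nu<0$, the symmetry and recurrence relations of $K_\nu$ give $Q_\nu(x)=2|\nu|/x+Q_{|\nu|}(x)$. Therefore

$$
P_l'(z)=\frac{\max(-\nu,0)}{\beta+z}+\frac12\int_0^\infty\frac{f_{|\nu|}(t)}{\beta+t/\alpha+z}\,dt .
$$

When $\beta=0$ we have $\nu>0$, so the first term vanishes. In all cases the representing measure is carried by $(0,\infty)$. ∎

### A.3 The Proof of Theorem 2

Let $S$ be the common support. By (2), the gradient and Hessian of $R$ are obtained from those of the functions

$$
L_{l,s}(\theta)=\log\Big(s+\sum_{j\in I_l\cap S}|\theta_j|^q\Big)
$$

by integrating against $\mu_l(ds)$ and summing over the groups that meet $S$. Since (5) is linear in $R$, we first take $R=L_{l,s}$.

**Step 1: a probabilistic form.** Introduce a dummy index $*$ with $\theta^0_*=\theta^1_*=s^{1/q}$. All sums below run over $(I_l\cap S)\cup\{*\}$. Put

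$$
N_i=\sum_j|\theta_j^i|^q,\qquad r_j=\frac{\theta_j^1}{\theta_j^0},\qquad\pi_j=\frac{|\theta_j^0|^q}{N_0},\qquad\pi'_j=\frac{|\theta_j^1|^q}{N_1}.
$$

Then $\pi$ and $\pi'$ are strictly positive probability vectors, and $r_*=1$. Moreover, $\pi'_j=\pi_j|r_j|^q/c$, where $c=\sum_j\pi_j|r_j|^q$. Let

$$
a_0=E_\pi(r)-1,\qquad a_1=1-E_{\pi'}(1/r),\qquad V_0=\operatorname{Var}_\pi(r),\qquad V_1=\operatorname{Var}_{\pi'}(1/r).
$$

Note that $\delta_j/\theta^0_j=r_j-1$ and $\delta_j/\theta^1_j=1-1/r_j$. Differentiating along $\delta$, we obtain

$$
M=q(a_0-a_1),\qquad C_i=q^2a_i^2+q(1-q)(a_i^2+V_i)=q\{a_i^2+(1-q)V_i\}.
\tag{8}
$$

With $h(r)=|r|^q/r$, we also have

$$
a_0-a_1-a_0a_1=E_\pi(r)\,E_{\pi'}(1/r)-1=-\frac1{2c}\sum_{j,k}\pi_j\pi_k(r_j-r_k)\big(h(r_j)-h(r_k)\big).
\tag{9}
$$

**Step 2: a pointwise bound.** For nonzero real $r$ and $r'$ we claim that

$$
-(r-r')\big(h(r)-h(r')\big)\le(1-q)(r-r')^2|rr'|^{q/2-1}.
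\tag{10}
$$

If $rr'<0$, the left side is negative, so (10) holds strictly. Otherwise, since $h$ is odd, we may write $r=\omega e^x$ and $r'=\omega e^{-x}$ with $\omega>0$ and $x\ge0$. Then (10) becomes

$$
4\omega^q\sinh(x)\sinh((1-q)x)\le4\omega^q(1-q)\sinh^2(x).
$$

This follows from the convexity of $\sinh$ on $[0,\infty)$. It is strict when $q<1$ and $r\ne r'$.

**Step 3: the inequality.** Insert (10) into (9) and apply the Cauchy–Schwarz inequality:

$$
a_0-a_1-a_0a_1\le\frac{1-q}2\sum_{j,k}\sqrt{\pi_j\pi_k}\,|r_j-r_k|\cdot\sqrt{\pi'_j\pi'_k}\,\Big|\frac1{r_j}-\frac1{r_k}\Big|\le(1-q)\sqrt{V_0V_1}.
$$

By (8) and a second use of Cauchy–Schwarz,

$$
M\le q\big\{a_0a_1+(1-q)\sqrt{V_0V_1}\big\}\le\sqrt{C_0C_1}\le\tfrac12(\tau^{-1}C_0+\tau C_1).
$$

Integration gives (5) for general $R$. Taking the infimum over $\tau$ gives $M\le\sqrt{C_0C_1}$.

**Step 4: equality.** Suppose that equality holds in (5) for $R$. Then it holds for $L_{l,s}$ for every group meeting $S$ and for $\mu_l$-almost every $s$. Since $\mu_l\ne0$, there is at least one such $s$. For it, (10) is an equality for each pair $(r_j,r_*)=(r_j,1)$.

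If $q<1$, this forces every $r_j=1$. If $q=1$, it forces every $r_j>0$, and then $C_i=(N_1-N_0)^2/N_i^2$. Equality in the last inequality of Step 3 requires $C_0=\tau^2C_1$. For a group with $\|\theta^0_l\|_1\ne\|\theta^1_l\|_1$, this says that

$$
s+\|\theta_l^1\|_1=\tau(s+\|\theta_l^0\|_1).
$$

At most one $s$ satisfies this equation. Hence $\mu_l$ is a point mass there, and $P_l(z)=\lambda\log(1+z/s)$. ∎

### A.4 The Proof of Theorem 3

**Known variance.** Let $b^0,b^1$ be stable points of $F$ with support $S$, and use (4) with $\theta^i=b^i$. Subtracting the two first-order conditions gives $\|X\delta\|^2=M$. The second-order conditions give $\|X\delta\|^2\ge C_i$. Hence

$$
2M\ge C_0+C_1,
\tag{11}
$$

and equality holds in (5) with $\tau=1$.

If $q<1$, then $b^0=b^1$. If $q=1$, the signs agree, and the group norms agree because $\tau=1$. For singleton groups this already gives $b^0=b^1$. In general it gives $\nabla R(b^0)=\nabla R(b^1)$, so $\|X\delta\|^2=M=0$.

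**Unknown variance.** Let $(b^0,\sigma_0)$ and $(b^1,\sigma_1)$ be stable points of $\Phi$ with support $S$. It suffices to show that $\sigma_0=\sigma_1$. Indeed, for fixed $\sigma$ the function $\sigma\Phi(\cdot,\sigma)$ has the form $F$ up to a constant, so the first case then applies.

Suppose that $\sigma_0\ne\sigma_1$. Let $(b(t),\sigma(t))$ be the affine path through the two points at $t=0$ and $t=1$. Put

$$
\theta(t)=\frac{b(t)}{\sigma(t)},\qquad E(t)=\tfrac12\|y-Xb(t)\|^2,\qquad\varphi(t)=\Phi(b(t),\sigma(t)).
$$

Use (4) with $\theta^i=b^i/\sigma_i$. A direct calculation gives $\theta'(t)=\sigma_0\sigma_1\delta/\sigma(t)^2$. Near $t=0$ and $t=1$ the function $\varphi$ is smooth, and

$$
\Psi(t):=\sigma(t)^2\varphi'(t)=\big\{m\sigma\sigma'+\sigma E'-\sigma'E\big\}(t)+\sigma_0\sigma_1\,\delta^T\nabla R(\theta(t)).
$$

The expression in braces is a polynomial of degree at most two. The functional

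$$
T(f)=2\{f(1)-f(0)\}-f'(0)-f'(1)
$$

vanishes on such polynomials. Therefore, with $\tau=\sigma_0/\sigma_1$, Theorem 2 gives

$$
T(\Psi)=\sigma_0\sigma_1\big(\tau^{-1}C_0+\tau C_1-2M\big)\ge0 .
$$

On the other hand, stability gives $\Psi(0)=\Psi(1)=0$ and $\Psi'(0),\Psi'(1)\ge0$. Hence equality holds in (5), and $\Psi$ has double zeros at $0$ and $1$.

We next claim that, for some $\Lambda\ge0$,

$$
R(\theta(t))=\mathrm{const}-\Lambda\log\sigma(t),\qquad0\le t\le1 .
$$

If $q<1$, then $\delta=0$ and we take $\Lambda=0$. If $q=1$, the signs agree, so each $\|b_l(t)\|_1$ is affine on $[0,1]$. A group with $\|\theta_l^0\|_1=\|\theta_l^1\|_1$ then contributes a constant. For any other group, Theorem 2 shows that $P_l(z)=\lambda\log(1+z/s)$ and that the affine function $s\sigma(t)+\|b_l(t)\|_1$ has equal values at $0$ and $1$. That group contributes $\mathrm{const}-\lambda\log\sigma(t)$, which proves the claim.

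Consequently, on $[0,1]$,

$$
\varphi=\mathrm{const}+(m-\Lambda)\log\sigma+E/\sigma ,
$$

and $\Psi$ is a polynomial of degree at most two. Having two double zeros, it vanishes, so $\varphi$ is constant.

Write $E=e_0+e_1\sigma+e_2\sigma^2$. The functions $1,\log\sigma,1/\sigma,\sigma$ are linearly independent, so $e_0=e_2=0$ and $\Lambda=m$. Since $E(t)\ge0$ for all real $t$, we also have $e_1=0$. Thus $y=Xb^0$. Also $S\ne\emptyset$, because $\Lambda>0$. But for $j\in S$ we then have

$$
\frac{\partial\Phi}{\partial b_j}(b^0,\sigma_0)=\frac{1}{\sigma_0}\,\partial_jR(\theta^0)\ne0,
$$

which contradicts stability. ∎

### A.5 The Proof of Theorem 4

By Lemma 10 and Theorem 3, distinct strict modes have distinct supports, each of size at most $d$. This proves the first part.

If $q<1$ or the prior is independent, there are only finitely many modes. A non-strict mode would be a limit of other modes, so every mode is strict.

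It remains to attain the bound. Choose a $d\times p$ matrix $X_0$ in which every $d$ columns are independent. For $|S|\le d$, let $\hat a_S$ be the least squares estimate of a response $y_0$ on the columns in $S$. Each coordinate of $\hat a_S$ is a nonzero linear functional of $y_0$, so we can choose $y_0$ such that none of them vanishes.

Let $B_S\subset\mathbb R^S$ be a closed ball around $\hat a_S$ that avoids the coordinate hyperplanes, and let $B_\emptyset=\{0\}$. Let $\Gamma$ bound $\|X_0^T(y_0-X_0a)\|_\infty$ on all these balls. Fix $\lambda>0$ with $\lambda P_l'(0+)>\Gamma$ for all $l$, and consider

$$
F_L(a)=\tfrac12\|y_0-X_0a\|^2+\lambda L^{-q}R(La).
$$

Since $P_l(z)/z\to0$ as $z\to\infty$, the second term tends to zero uniformly on compact sets as $L\to\infty$. Fix $L$ so large that, for every nonempty $S$, the minimum of $F_L$ on $B_S$ is attained at an interior point $a_S$. Put $a_\emptyset=0$.

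We check that $a_S$ is a local minimizer in $\mathbb R^p$. Take a point of $B_S$ and add a small vector $v$ supported outside $S$. By convexity, the quadratic term decreases by at most $\Gamma\|v\|_1$. If $q<1$, the penalty increases by at least a fixed positive multiple of $\|v\|_q^q$. If $q=1$ and the groups are singletons, it increases by $\sum_j\lambda L^{-1}P_j(L|v_j|)$. In both cases the increase is at least $\Gamma\|v\|_1$ for small $v$.

Thus $F_L$ has $N(p,d)$ local minimizers. Finally, put $\varepsilon=\lambda L^{-q}$. Then $F_L(a)=\varepsilon F(La)$ for the data $X=X_0/(L\sqrt\varepsilon)$ and $y=y_0/\sqrt\varepsilon$. ∎

### A.6 The Proof of Theorem 5

We begin with the scalar functions. Differentiation gives

$$
\psi'=\tfrac12\xi(w+\kappa)>0,\qquad\psi''=\tfrac12\xi\kappa',\qquad w'=-2\psi'/\xi^2.
\tag{12}
$$

By concavity, $0\le\xi\rho'\le\rho$, and so $\rho/2\le\psi\le\rho$. Hence $\psi$ maps $(0,\infty)$ onto itself. The right side of (6) has $\xi$-derivative $\psi'(\xi)(1-t^2/\xi^2)$, which verifies (6).

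The function $\rho'(\xi)=q\xi^{q-1}P'(\xi^q)$ is completely monotone. This is because complete monotonicity is preserved under products and under composition with the Bernstein function $\xi^q$. Hence $\kappa$ is completely monotone and tends to zero at infinity. In particular, $\mathcal U_S$ is nonempty. Being a Laplace transform of a positive measure, $\kappa$ satisfies $\kappa\kappa''\ge(\kappa')^2$.

**Part 1.** By (12),

$$
\frac{d^2}{du^2}\,\kappa(\psi^{-1}(u))=\frac{\kappa''\psi'-\kappa'\psi''}{(\psi')^3}=\frac{\xi\,\{w\kappa''+\kappa\kappa''-(\kappa')^2\}}{2(\psi')^3}\ge0 .
$$

Thus each diagonal entry of $D(u)$ is convex in $u$, and $\mathcal U_S$ is convex.

By (12) again, $dw/du=-2/\xi^2$. Since $b=b(u)$ minimizes $H(\cdot,u)$,

$$
\frac{\partial G_S}{\partial u_j}=\frac{\partial H}{\partial u_j}(b,u)=1-\frac{b_j^2}{\xi_j^2}.
\tag{13}
$$

Let $B=\operatorname{diag}(2b_j/\xi_j^2)$. Differentiating $(A+W)b=X_S^Ty$ gives $\partial b/\partial u=(A+W)^{-1}B$. Also $d\xi/du=2/\{\xi(w+\kappa)\}$. Differentiating (13) therefore yields

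$$
\nabla^2G_S=B\,\big\{(D+W)^{-1}-(A+W)^{-1}\big\}\,B .
$$

This matrix is positive semidefinite whenever $D\preceq A$, whatever the signs of $b$.

**Part 2.** Suppose that $u\in\mathcal U_S$ and $\nabla G_S(u)=0$. By (13), $|b_j(u)|=\xi_j$ for all $j\in S$. The equation $(A+W)b=X_S^Ty$ is then the first-order condition for $F$, and $D\preceq A$ is the second-order condition. So $b(u)$ is stable.

Conversely, let $b^*$ be stable with support $S$, and put $u_j^*=\psi(|b_j^*|)$. The same two conditions show that $u^*\in\mathcal U_S$ and $b(u^*)=b^*$. Hence $\nabla G_S(u^*)=0$, and by convexity $u^*$ minimizes $G_S$ on $\mathcal U_S$.

Let $u^*+v$ be another minimizer. Then $G_S$ is constant on the segment between them, so $v^T\nabla^2G_S\,v=0$ there. Since the Hessian is positive semidefinite, $\nabla^2G_S\,v=0$ on the segment. Hence $\nabla G_S(u^*+v)=0$, and $b(u^*+v)$ is stable with support $S$. By Theorem 3 it equals $b^*$, and (13) gives $v=0$.

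**Part 3.** By (6), $G_S(u)\ge F(b(u))$ for all $S$ and $u$. The function $F$ is continuous and coercive, so it has a global minimizer, which is stable. If this minimizer is zero, its value is $\|y\|^2/2$. Otherwise its value equals $G_S(u^*)$, by Part 2 and the equality case of (6). ∎

### A.7 The Proof of Theorem 6

The set $\mathcal U_{S,\epsilon}$ is nonempty, convex and closed in $\mathbb R^S$. The function $H(b,\cdot)$ is convex because $dw/du=-2/\xi^2$ is increasing. Since $H(b,u)\ge\sum_ju_j$, the minimum in (7) is attained. For $t\ge1$ and every $u\in\mathcal U_{S,\epsilon}$,

$$
G_S(u^{(t+1)})\le H(b(u^{(t)}),u^{(t+1)})\le H(b(u^{(t)}),u).
\tag{14}
$$

Taking $u=u^{(t)}$ shows that $G_S(u^{(t)})$ is nonincreasing. Hence the iterates are bounded.

Let $\bar u$ be a limit point. Then $G_S(u^{(t)})\to G_S(\bar u)$, and (14) gives

$$
H(b(\bar u),\bar u)\le H(b(\bar u),u)\qquad\text{for all }u\in\mathcal U_{S,\epsilon}.
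$$

By (13), it follows that $\nabla G_S(\bar u)^T(u-\bar u)\ge0$ for all such $u$. Since $G_S$ is convex, $\bar u$ minimizes it on $\mathcal U_{S,\epsilon}$.

If $b^*$ is as in the statement, then $u^*\in\mathcal U_{S,\epsilon}$. By Theorem 5 every limit point equals $u^*$. Therefore $b^{(t)}\to b(u^*)=b^*$. ∎

### A.8 The Proof of Theorem 7

Let $\kappa=-\rho''$ be strictly convex. Being nonnegative, it has at most one zero. Hence $\rho'$ is strictly decreasing and positive.

Two stable points $b^0,b^1$ with the same support satisfy (11), whose derivation did not use the form of $R$. Consider a coordinate with $\delta_j\ne0$. If its sign changes, its contribution to $M$ is

$$
-|\delta_j|\,\{\rho'(|b_j^0|)+\rho'(|b_j^1|)\}<0 .
$$

If its sign does not change, strict convexity shows that its contribution is

$$
|\delta_j|\,\Big|\int_{|b_j^0|}^{|b_j^1|}\kappa(t)\,dt\Big|<\tfrac12\delta_j^2\,\{\kappa(|b_j^0|)+\kappa(|b_j^1|)\}.
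$$

Thus $\delta\ne0$ would give $2M<C_0+C_1$, contrary to (11).

If $\kappa$ is not convex, then by continuity it lies strictly above its chord inside some interval $[\theta^0,\theta^1]\subset(0,\infty)$. For these endpoints $2M>C_0+C_1$, and Lemma 11 applies. ∎

### A.9 The Proof of Theorem 8

We reduce from 3-SAT. Consider first

$$
f(s,t)=\tfrac12\big(s+t-\tfrac53\big)^2+\tfrac12\big(\tfrac23(s-t)\big)^2+\rho(|s|)+\rho(|t|).
$$

Put $\phi(x)=\operatorname{sgn}(x)(1-|x|)_+$. The critical points with $st\ne0$ are the solutions of

$$
\tfrac89(s-t)+\phi(s)-\phi(t)=0,\qquad2(s+t)-\tfrac{10}3+\phi(s)+\phi(t)=0 .
$$

The first equation excludes opposite signs, and the second excludes two negative values. Three cases remain.

- If $s,t\ge1$, the equations give $s=t=5/6$, a contradiction.
- If $s,t\le1$, they give $s=t=2/3$. The Hessian there is $\frac19\begin{pmatrix}4&5\\5&4\end{pmatrix}$, which is indefinite.
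- If $s<1<t$, they give $(s,t)=(1/9,10/9)$. The Hessian there is $\frac19\begin{pmatrix}4&5\\5&13\end{pmatrix}$, which is positive definite. The case $t<1<s$ is symmetric.

So $f$ has exactly two local minimizers with $st\neq0$, namely $(1/9,10/9)$ and $(10/9,1/9)$.

Given a formula with $k$ clauses, introduce a pair $(s_i,t_i)$ for each Boolean variable. Represent its two literals by $t_i-1/9$ and $s_i-1/9$. For each clause $c$, let $\ell_c(s,t)$ be the sum of its literals, and introduce a further coordinate $z_c$. Define

$$
F(s,t,z)=\sum_if(s_i,t_i)+\sum_c\Big\{\tfrac12\big(\tfrac12z_c-\ell_c(s,t)\big)^2+\rho(|z_c|)\Big\}.
$$

This is an MCP objective with rational data of polynomial size. Its design is square, block triangular and nonsingular.

Suppose that the formula is satisfiable. Encode a satisfying assignment by the two minimizers of $f$, and put $z_c=2\ell_c\ge2$. Near this point each $\rho(|z_c|)$ is constant, and each clause square attains its minimum at the point. It is therefore a local minimizer with no zero coordinate.

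Conversely, take such a local minimizer. We cannot have $0<|z_c|<1$, since $\partial^2F/\partial z_c^2=-3/4$ there. So $|z_c|\ge1$, and stationarity gives $z_c=2\ell_c$. Hence $F=\sum_if(s_i,t_i)+k/2$ at this point.

At every nearby point with $z_c=2\ell_c(s,t)$ for all $c$, we have $F\le\sum_if(s_i,t_i)+k/2$, because $\rho\le1/2$. So each $(s_i,t_i)$ is a local minimizer of $f$, and these pairs encode an assignment. Since $\ell_c=z_c/2\ne0$, every clause is satisfied. ∎

### A.10 The Proof of Proposition 9

Take $n_i$ observations with input $x_i>0$ and label $1$. For $b>0$, the derivative of the objective is

$$
f(b)=\rho'(b)-\sum_i\frac{n_ix_i}{1+e^{x_ib}} .
$$

We construct, by induction on $k$, data and points $a_1<c_1<\dots<a_k<c_k$ with $f(a_i)<0<f(c_i)$. The induction starts from the empty data set.

Given the first $k-1$ pairs, add $n_k=\lceil4\rho'(1/x)/x\rceil$ observations with input $x$. This changes $f$ by at most $n_kx\le4\rho'(1/x)+x$, which tends to zero with $x$. For small $x$ the earlier inequalities therefore persist, and $a_k=1/x$ lies beyond the earlier points. Since $1+e<4$, we have $f(a_k)<0$.

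Finally, $\rho'(b)\ge qP'(1)/b$ for $b\ge1$, whereas the sum decays exponentially. So $f(c_k)>0$ for some $c_k>a_k$. Each interval $(a_i,c_i)$ contains a local minimizer. ∎

## Appendix B. Three Examples

**Example 1.** A mode need not have the signs of least squares. Let $\rho$ be as in Section 4, and let $v$ be the unit vector with $v_1=-1/\sqrt2$ and $v_j=1/\sqrt{2(p-1)}$ for $j\ge2$. Set

$$
A^{-1}=\frac{vv^T+I/2}{2\kappa(1)},\qquad X=A^{1/2},\qquad y=X\big(\mathbf 1+\rho'(1)A^{-1}\mathbf 1\big).
$$

Then $b=\mathbf 1$ is critical, and it is a strict mode because $A\succeq\frac43\kappa(1)I$. The first coordinate of the least squares estimate is

$$
1+\frac{\rho'(1)}{4\kappa(1)}\big(2-\sqrt{p-1}\big),
$$

which is negative for large $p$.

**Example 2.** The group exponential lasso (Breheny, 2015) uses $q=1$ and $P(z)=1-e^{-z}$. Here $P'$ is completely monotone. For a group of size two, take $\theta^0=(1,-1)$ and $\theta^1=(7,4)$. Then

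$$
M=e^{-2}-11e^{-11},\qquad C_0=e^{-2},\qquad C_1=121e^{-11},
$$

so that $2M-C_0-C_1=e^{-2}(1-143e^{-9})>0$. By Lemma 11, some nonsingular design with two such groups has two strict modes of full support.

**Example 3.** For SCAD and MCP, $-\rho''$ equals a constant $\kappa>0$ on an interval and vanishes to its right. Take $\theta^0$ inside that interval, and let $\theta^1$ decrease to its right endpoint. Then $C_0=\kappa\delta^2$, $C_1=0$ and $M/C_0\to1$. Lemma 11 gives a design with $p=2$ and two positive strict modes. For even $p$, block diagonal copies give $2^{p/2}$ strict modes with the same support and the same signs.

## References

A. Armagan, D. B. Dunson and J. Lee. Generalized double Pareto shrinkage. *Statistica Sinica*, 23:119–143, 2013.

P. Breheny. The group exponential lasso for bi-level variable selection. *Biometrics*, 71:731–740, 2015.

E. J. Candès, M. B. Wakin and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *Journal of Fourier Analysis and Applications*, 14:877–905, 2008.

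X. Chen, D. Ge, Z. Wang and Y. Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. *Mathematical Programming*, 143:371–383, 2014.

X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32:2832–2852, 2010.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

D. Geman and G. Reynolds. Constrained restoration and the recovery of discontinuities. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 14:367–383, 1992.

E. Grosswald. The Student $t$-distribution of any degree of freedom is infinitely divisible. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36:103–109, 1976.

J. Huang, S. Ma, H. Xie and C.-H. Zhang. A group bridge approach for variable selection. *Biometrika*, 96:339–355, 2009.

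M. E. H. Ismail. Bessel functions and the infinite divisibility of the Student $t$-distribution. *Annals of Probability*, 5:582–585, 1977.

P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

K. Löwner. Über monotone Matrixfunktionen. *Mathematische Zeitschrift*, 38:177–216, 1934.

M. Nikolova. Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer. *SIAM Journal on Imaging Sciences*, 6:904–937, 2013.

T. Park and G. Casella. The Bayesian lasso. *Journal of the American Statistical Association*, 103:681–686, 2008.

R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, second edition, 2012.

R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

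M. Yukawa and S. Amari. $\ell_p$-regularized least squares ($0<p<1$) and critical path. arXiv:1304.6591, 2013.

C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38:894–942, 2010.

C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27:576–593, 2012.

Z. Zhang, S. Wang, D. Liu and M. I. Jordan. EP-GIG priors and applications in Bayesian sparse learning. *Journal of Machine Learning Research*, 13:2031–2061, 2012. arXiv:1204.4243.
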